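# The Lipschitz cost of symmetrising signals over the general linear group

Claude

*Autonomous unpublished manuscript*

A neural network is often required to respect a symmetry and also to be robust. That is, for a group $G$ acting by isometries on an input space $X$, we would like a classifier $f:X\to[0,1]$ with a small Lipschitz constant that satisfies

$$f(g\cdot x)=f(x)\qquad\text{for all }x\in X\text{ and }g\in G. \tag{1}$$

For compact groups these goals do not conflict. Applying a uniformly random group element to the input enforces (1) and never increases the Lipschitz constant. Noncompact groups have no uniform distribution, but the stochastic symmetrisation of Cornish [Cor; Cor24] still applies to them, and his examples include the general linear group.

However, that framework guarantees only that the result is continuous. We determine how far this guarantee can be strengthened when the inputs are unit-norm signals on $\mathbb R^d$, such as images or volumes. We consider all procedures that respect mixtures and leave invariant classifiers unchanged. Among these, the least possible loss in the Lipschitz constant for $G=GL_d(\mathbb R)$ has order $\sqrt d$. If the network is already invariant under a closed subgroup $H$ with finitely many components, it has order $1+\sqrt{\dim(G/H)/d}$. Procedures of Cornish's form attain both rates.

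**Continuity vs. robustness** Symmetrisation methods transform the input by a group element that is chosen equivariantly, either deterministically [Kab+23], from a finite set [Pun+22], or at random [Kim+23; Cor24]. Dym, Lawrence and Siegel [DLS24] showed that deterministic choices can destroy continuity, and that suitable random ones preserve it. For Lipschitz constants, the closest result we know is due to Cúth and Doucha [CD23], who obtain bounded projections onto invariant Lipschitz functions for compact groups and for classes of amenable groups. Their averaging is unavailable for $GL_d(\mathbb R)$ when $d\ge2$, and we know of no earlier upper or lower bound in this case.

**Stochastic symmetrisation** Throughout, $d\ge2$ and $S=SL_d(\mathbb R)$, and $G$ is either $GL_d(\mathbb R)$ or $S$. Unless stated otherwise, $X$ is the unit sphere of the real space $L^2(\mathbb R^d)$, with the isometric action

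$$(gx)(z)=|\det g|^{-1/2}\,x(g^{-1}z).$$

We write $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. For a Markov kernel $\gamma$ on $X$, we write $\mathrm{Lip}(\gamma)$ for its Lipschitz constant in this distance. If this is finite, then $\gamma$ is continuous, and so is a morphism of the Markov category $\mathsf{TopStoch}$ used in [Cor].

Let $H\le G$ be closed, and let $\gamma:X\to G/H$ be a $G$-equivariant kernel. Cornish's procedure $\mathrm{sym}_\gamma$ makes an $H$-equivariant network $G$-equivariant as follows: draw $gH$ from $\gamma(\cdot|x)$, run the network on $g^{-1}x$, and apply $g$ to its output.

Our lower bounds need only the simplest output space, namely $\{0,1\}$ with the trivial action. A kernel into this space is a function $f:X\to[0,1]$, which we call a *classifier*, and

$$\mathrm{sym}_\gamma(f)(x)=\int f(g^{-1}x)\,\gamma(dgH|x). \tag{2}$$

More generally, let $\mathrm{sym}$ be any map from $H$-invariant Lipschitz classifiers to $G$-invariant classifiers. We call it *admissible* if it preserves convex combinations and fixes the classifiers that are already $G$-invariant. Every $\mathrm{sym}_\gamma$ is admissible. The *cost* of $\mathrm{sym}$ is the least $L\in[0,\infty]$ such that $\mathrm{Lip}(\mathrm{sym}(f))\le L\,\mathrm{Lip}(f)$ for all $f$. We write $c(H,G)$ for the infimum of the costs of admissible maps.

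**Theoretical results** Our first result covers unconstrained networks and networks that are already invariant under rotations.

**Theorem 1.** *Let $G$ be $GL_d(\mathbb R)$ or $SL_d(\mathbb R)$, and let $H\le G$ be compact. Then*

$$\tfrac18\sqrt{d-1}-1\;\le\;c(H,G)\;\le\;1+2\sqrt d .$$

*Moreover, the infimum of $\mathrm{Lip}(\gamma)$ over equivariant kernels $\gamma:X\to G/H$ lies between $\sqrt{(d-1)/8}$ and $\sqrt d$.*

Our second result measures how much is saved by starting from a partially invariant network.

**Theorem 2.** *Let $G=GL_d(\mathbb R)$, let $H\le G$ be closed with finitely many connected components, and let $N=\dim G/H$. Then*

$$\tfrac1{200}\Big(1+\sqrt{N/d}\Big)\;\le\;c(H,G)\;\le\;12\Big(1+\sqrt{N/d}\Big).$$

In both theorems the upper bound is achieved by some $\mathrm{sym}_\gamma$ with $\gamma$ Lipschitz. We have not optimised the constants, and the lower bounds on $c(H,G)$ are informative only for large $d$.

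The restriction on $H$ is needed. For $H=\mathbb R^\times\cdot GL_d(\mathbb Z)$ we have $N=d^2-1$, but $G/H$ carries an invariant probability measure, which gives cost $1$. Both parts of admissibility are needed too, since $f\mapsto\sup_g f(g\,\cdot)$ has cost $1$ and $f\mapsto0$ has cost $0$.

Our third result shows that, for $SL_d(\mathbb R)$ with $d\ge3$, signals are the worst unitary case without fixed vectors, up to a constant factor.

**Theorem 3.** *Let $X$ instead be the unit sphere of a separable unitary representation of $S$ with no nonzero invariant vector. If $d\ge3$, there is an equivariant kernel $\gamma:X\to S$ with $\mathrm{Lip}(\gamma)\le\sqrt d$, and $\mathrm{sym}_\gamma$ has cost at most $1+2\sqrt d$. If $d=2$, there is such a representation for which no equivariant kernel $X\to S$ is Lipschitz.*

The main work lies in the lower bounds on $c(H,G)$. It is not enough to show that $\gamma$ varies quickly along an orbit, because an invariant classifier is constant there. We will instead use a family of crystal-like signals whose orbits are close to one another, but each of which determines its own frame with high precision.

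**Practical methodology** We begin with the upper bounds. Since $X$ has diameter $2$, the oscillation of $f$ is at most $2\,\mathrm{Lip}(f)$. Changing first the integrand and then the measure in (2) therefore gives

$$\text{cost of }\mathrm{sym}_\gamma\;\le\;1+2\,\mathrm{Lip}(\gamma). \tag{3}$$

We will also use that, for unit vectors $u_i,v_i$ in $L^2$ spaces,

$$\mathrm{TV}\Big(\bigotimes_i|u_i|^2,\ \bigotimes_i|v_i|^2\Big)^2\le 2-2\prod_i\langle|u_i|,|v_i|\rangle\le\sum_i\|u_i-v_i\|^2. \tag{4}$$

The first inequality is Cauchy–Schwarz. The second follows from $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[0,1]$.

**Lemma 4.** *(a) There is an equivariant kernel $\gamma:X\to G$ with $\mathrm{Lip}(\gamma)\le\sqrt d$.*

*(b) Let $G=GL_d(\mathbb R)$ and $0\le r<d$, and let $SL_{d-r}(\mathbb R)$ act on the last $d-r$ coordinates. There is an equivariant kernel $\gamma:X\to G/SL_{d-r}(\mathbb R)$ with $\mathrm{Lip}(\gamma)\le\sqrt{2r}+2$.*

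*Proof.* (a) Draw the $d$ columns of a matrix independently from the density $x^2$. The matrix is almost surely invertible, its law is equivariant, and (4) gives the bound. If $G=S$, divide the last column by the determinant.

(b) A coset is specified by the first $r$ columns of a matrix, the span of its remaining columns, and its determinant. We draw these independently.

- Draw the $r$ columns from $x^2$.
- Draw $r$ frequencies from $|\hat x|^2$, where $\hat x$ is the unitary Fourier transform, and take their orthogonal complement as the span.
- Draw $z$ from $x^2$ and a standard normal $T$. Take $\pm e^T/x(z)^2$ as the determinant, with a uniformly random sign.

Almost surely these data define a coset. Replacing $x$ by $gx$ transforms the columns by $g$, the frequencies by $g^{-\top}$, and the signed determinant by $\det g$, in law. So the kernel is equivariant.

By (4), the first two steps contribute $\sqrt{2r}$ to the Lipschitz constant. In the third, $z$ and the logarithm $t$ of the absolute determinant have joint density $a\,\phi(t+\log a)$, where $a=x(z)^2$ and $\phi$ is the normal density. The map $a\mapsto a\,\phi(\cdot+\log a)\in L^1(\mathbb R)$ has Lipschitz constant $\|\phi+\phi'\|_1\le2$. So this step contributes at most $2$. ∎

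For comparison, one sample from $x^2$ together with a uniform rotation gives an equivariant kernel into the Euclidean group. The cost for that group is thus at most $3$ in every dimension.

We record two further facts. First, every admissible map has cost at least $1$, since the distance to the set of nonnegative signals is invariant and nonconstant. Second, if $H'\le H$ is closed and $H/H'$ has an invariant probability measure, then

$$c(H',G)=c(H,G). \tag{5}$$

Indeed, a procedure for $H'$ restricts to one for $H$, and a procedure for $H$ can be preceded by averaging over $H/H'$.

**Measures on Grassmannians** For $s\in S$ with singular values $e^{a_1},\dots,e^{a_d}$, put $\ell(s)=(\sum a_i^2)^{1/2}$. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^d$, and let $x_{\mathcal N}$ be the square root of its density. A Gaussian integral gives

$$\alpha(s):=\langle sx_{\mathcal N},x_{\mathcal N}\rangle=\prod_i(\cosh a_i)^{-1/2}\ge e^{-\ell(s)^2/4},\qquad\text{so}\qquad\|sx_{\mathcal N}-x_{\mathcal N}\|\le\ell(s)/\sqrt2. \tag{6}$$

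Call a family of probability measures on an $S$-space *$\beta$-slow* if, for every finite $E\subset S$ and $\varepsilon>0$, it has a member $p$ with

$$\mathrm{TV}(sp,p)\le\beta\,\ell(s)+\varepsilon\qquad\text{for all }s\in E.$$

Pushing forward along an equivariant kernel preserves this property.

The next lemma quantifies the absence of invariant measures on the Grassmannian $\mathrm{Gr}(k,d)$. Estimates of this kind on projective space were used by Burger [Bur91] and Shalom [Sha99] to bound Kazhdan constants. Our argument is of Cramér–Rao type.

**Lemma 5.** *Let $0<k<d$ and $\kappa=k(d-k)/d$. If $\mathrm{Gr}(k,d)$ carries a $\beta$-slow family, then $\beta\ge\sqrt\kappa/2$. In particular, $\beta\ge\sqrt{d-1}/4$ when $k=\lfloor d/2\rfloor$.*

*Proof.* By weak compactness and lower semicontinuity of TV, there is a single measure $\nu$ with $\mathrm{TV}(s\nu,\nu)\le\beta\ell(s)$ for all $s\in S$.

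Let $\mathfrak p$ be the space of traceless symmetric matrices with the Frobenius norm. Then $\ell(e^A)=\|A\|$ for $A\in\mathfrak p$, and $\dim\mathfrak p=(d-1)(d+2)/2\le9d^2/16$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put $R_V=\Pi_V-(k/d)I\in\mathfrak p$, so that $\|R_V\|^2=\kappa$.

The derivative of $\Pi_{e^{tA}V}$ at $t=0$ is $A_V:=(I-\Pi_V)A\Pi_V+\Pi_VA(I-\Pi_V)$. This is the orthogonal projection of $A$ onto a subspace of $\mathfrak p$ that has dimension $k(d-k)$ and is orthogonal to $R_V$.

Let $\psi:\mathbb R\to[0,1]$ be smooth and increasing. Test $e^{tA}\nu-\nu$ against $V\mapsto\psi(\langle A,R_V\rangle/\sqrt\kappa)$, divide by $t$, and let $t\downarrow0$. This gives

$$\int\psi'\big(\langle A,R_V\rangle/\sqrt\kappa\big)\,\frac{\|A_V\|^2}{\sqrt\kappa}\,\nu(dV)\le\beta\|A\|.$$

Now average over a standard Gaussian $A\in\mathfrak p$. For each $V$, the variable $\langle A,R_V\rangle/\sqrt\kappa$ is standard normal. It is independent of $\|A_V\|^2$, whose mean is $d\kappa$. Hence

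$$d\sqrt\kappa\int\psi'\phi\;\le\;\beta\,\mathbb E\|A\|\;\le\;3d\beta/4.$$

As $\psi$ approaches a step at $0$, the integral tends to $(2\pi)^{-1/2}$. The claim follows since $\frac43(2\pi)^{-1/2}>\frac12$. For $k=\lfloor d/2\rfloor$ we have $\kappa\ge(d-1)/4$. ∎

**Rigid signals** Fix $0<\rho<1/2$. Call a sequence $(x_n)$ in $X$ *rigid* if each neighbourhood of the identity in $G$ contains $\{g:\|gx_n-x_n\|\le\rho\}$ for all large $n$. If $(x_n)$ is rigid, so is $(sx_n)$ for each $s\in S$.

A *grid* is a set $\Lambda=\Lambda_0+u$, where $\Lambda_0\subset\mathbb R^d$ is a lattice of covolume $1$ and $u\in\mathbb R^d$. Draw $W_n\in\Lambda$ with probabilities proportional to $e^{-|z|^2/2n^2}$, and independently draw $Z\sim\mathcal N$. Let $\mu_n$ be the law of $W_n+Z/n$, and let $x_n^\Lambda\in X$ be the square root of its density. These signals are a version of the approximate grid states of Gottesman, Kitaev and Preskill [GKP01].

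Let $C=\{g\in GL_d(\mathbb R):\mathrm{TV}(g\mathcal N,\mathcal N)\le\rho\}$. Call $\Lambda$ *good* if the identity is the only $g\in C$ with $g\Lambda=\Lambda$.

**Lemma 6.** *(a) For every grid $\Lambda$ and $s\in S$, we have $\limsup_n\|x_n^{s\Lambda}-sx_n^\Lambda\|\le\ell(s)$.*

*(b) The set $C$ is compact. If $\Lambda$ is good, then $(x_n^\Lambda)$ is rigid.*

*Proof.* (a) The squares of $x_n^\Lambda$ and $s^{-1}x_n^{s\Lambda}$ are both mixtures indexed by $z\in\Lambda$. Their weights $p_z$ and $p'_z$ are proportional to $e^{-|z|^2/2n^2}$ and $e^{-|sz|^2/2n^2}$. Their components are the laws of $z+Z/n$ and $z+s^{-1}Z/n$. Applying Cauchy–Schwarz to the sum over $z$ gives

$$\langle x_n^\Lambda,s^{-1}x_n^{s\Lambda}\rangle\ge\alpha(s)\sum_z\sqrt{p_zp'_z}.$$

The last sum tends to $\alpha(s)$ by convergence of Riemann sums. The squared distance is therefore asymptotically at most $2-2\alpha(s)^2$, which is at most $\ell(s)^2$ by (6).

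(b) Suppose $\|g_nx_n^\Lambda-x_n^\Lambda\|\le\rho$ along a subsequence. It suffices to show that a further subsequence of $(g_n)$ tends to the identity. By (4) we have $\mathrm{TV}(g_n\mu_n,\mu_n)\le\rho$, and the same holds for $g_n^{-1}$.

Let $Y_n\sim\mu_n$, so that $Y_n/n$ converges in law to $\mathcal N$. Suppose $\|g_n\|\to\infty$ and $g_n/\|g_n\|\to B$ along a subsequence. Since $BZ\neq0$ almost surely, $|g_nY_n|/n\to\infty$ in probability, which forces $\mathrm{TV}(g_n\mu_n,\mu_n)\to1$. So $(g_n)$ is bounded, and likewise $(g_n^{-1})$. We may thus assume $g_n\to g\in GL_d(\mathbb R)$, and lower semicontinuity of TV gives $g\in C$. The same argument with $Z$ in place of $Y_n/n$ shows that $C$ is compact.

It remains to show that $g\Lambda=\Lambda$. Write $\mathrm e(t)=e^{2\pi it}$ and $\hat\mu_n(\xi)=\mathbb E\,\mathrm e(\langle\xi,Y_n\rangle)$, and let $\Lambda_0^*$ be the dual lattice. Poisson summation gives

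$$\hat\mu_n(\xi)=e^{-2\pi^2|\xi|^2/n^2}\,\frac{\Theta_n(\xi)}{\Theta_n(0)},\qquad\Theta_n(\xi)=\sum_{\eta\in\Lambda_0^*}\mathrm e(\langle\eta,u\rangle)\,e^{-2\pi^2n^2|\xi-\eta|^2}.$$

Consequently $\hat\mu_n(\eta)\to\mathrm e(\langle\eta,u\rangle)$ for $\eta\in\Lambda_0^*$. Now let $\xi_n\to\xi$. If $\xi\notin\Lambda_0^*$, then $\hat\mu_n(\xi_n)\to0$. If $\xi\in\Lambda_0^*$, then every limit point of $\hat\mu_n(\xi_n)$ has the form $t\,\mathrm e(\langle\xi,u\rangle)$ with $t\in[0,1]$.

For each $\eta\in\Lambda_0^*$ we have

$$|\hat\mu_n(g_n^\top\eta)-\hat\mu_n(\eta)|\le2\rho<1.$$

It follows that $g^\top\eta\in\Lambda_0^*$, and that $\mathrm e(\langle\eta,gu-u\rangle)$ has positive real part. A character with values in the open right half-plane is trivial. Hence $g\Lambda_0\subseteq\Lambda_0$ and $gu-u\in\Lambda_0$, so that $g\Lambda\subseteq\Lambda$. The same reasoning applies to $g^{-1}$. Thus $g\Lambda=\Lambda$, and $g$ is the identity because $\Lambda$ is good. ∎

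For a prime $q$, let $\Omega_q$ be the set of grids with $u\in q^{-1}\Lambda_0\setminus\Lambda_0$. Since $SL_d(\mathbb Z)$ is transitive on $\mathbb F_q^d\setminus\{0\}$, this is a homogeneous space of $S$. It has an invariant probability measure $\lambda_q$: draw $\Lambda_0$ from the invariant probability measure on $S/SL_d(\mathbb Z)$, and then draw the class of $u$ uniformly.

**Lemma 7.** *The good grids form a Borel subset of $\Omega_q$ whose measure tends to $1$ as $q\to\infty$.*

*Proof.* Fix $\Lambda\in\Omega_q$. The grid $s\Lambda$ fails to be good exactly when $sgs^{-1}\in C$ for one of the countably many $g\ne I$ preserving $\Lambda$. This is a Borel condition on $s$.

Now fix $\Lambda_0$. A matrix $g$ preserving $\Lambda_0+u$ preserves $\Lambda_0$ and satisfies $(g-I)u\in\Lambda_0$. As $C$ is compact, only finitely many $g\in C\setminus\{I\}$ preserve $\Lambda_0$. For large $q$, each of these has $g-I\neq0$ on $\Lambda_0/q\Lambda_0$, and so fixes the class of $u$ with probability at most $1/q$. Dominated convergence over $\Lambda_0$ finishes the proof. ∎

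**From procedures to measures** We can now show that a procedure of low cost produces slow measures. No kernel $\gamma$ is assumed to exist.

**Proposition 8.** *Suppose there is an admissible map for $H\le G$ with finite cost $L$. Let $Y$ be a homogeneous space of $G$ on which scalar matrices act trivially, and suppose $H$ fixes a point $y_0\in Y$. Then the absolutely continuous probability measures on $Y$ form a $2(L+1)$-slow family.*

*Proof.* Put $\beta=(L+1)/\rho$. It suffices to prove $\beta$-slowness, since $\rho<1/2$ is arbitrary.

*Step 1: locality.* The admissible map is affine and fixes constants. It therefore extends to a positive linear operator $P$ on all $H$-invariant Lipschitz functions $X\to\mathbb R$. This operator has $G$-invariant values, fixes $G$-invariant functions, and satisfies $\mathrm{Lip}(Pf)\le L\,\mathrm{Lip}(f)$. For any $x\in X$ we have

$$\pm f\le\sup_g|f(gx)|+\mathrm{Lip}(f)\,\mathrm{dist}(\cdot,Gx),$$

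and $P$ fixes the right-hand side. Applying $P$ and evaluating at $x$ gives

$$|Pf(x)|\le\sup_{g\in G}|f(gx)|. \tag{7}$$

*Step 2: a mean for each rigid sequence.* Let $\mathcal A$ be the Banach space of bounded functions $F:Y\to\mathbb R$ with $\|F\circ g-F\|_\infty\to0$ as $g\to I$. A *mean* is a linear functional $m$ on $\mathcal A$ with $\|m\|=m(1)=1$.

Let $\mathbf x=(x_n)$ be rigid. Say that a sequence of $H$-invariant Lipschitz functions $f_n$ *represents* $F\in\mathcal A$ along $\mathbf x$ if

$$\sup_{g\in G}|f_n(gx_n)-F(g^{-1}y_0)|\to0.$$

When $0\le F\le1$, such a sequence is given by

$$f_n(w)=\sup_{g\in G}\Big(F(g^{-1}y_0)-\|w-gx_n\|/\rho\Big)_+. \tag{8}$$

Indeed, $f_n$ is $H$-invariant and $1/\rho$-Lipschitz. At $w=g'x_n$, the choice $g=g'$ contributes $F(g'^{-1}y_0)$. Any $g$ with a nonzero contribution has $\|g^{-1}g'x_n-x_n\|<\rho$. Rigidity then gives $F(g^{-1}y_0)=F(g'^{-1}y_0)+o(1)$, uniformly in $g'$.

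By rescaling, every $F\in\mathcal A$ is represented. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and put

$$m_{\mathbf x}(F)=\lim_{\mathcal U}Pf_n(x_n).$$

By (7), this is independent of the representing sequence and defines a mean. A sequence that represents $F$ along $s\mathbf x$ represents $F\circ s$ along $\mathbf x$. Since $Pf_n$ is $G$-invariant,

$$m_{s\mathbf x}(F)=m_{\mathbf x}(F\circ s). \tag{9}$$

Next let $\mathbf x'$ be another rigid sequence, put $\delta_n=\|x_n-x_n'\|$, and let $0\le F\le1$. Take $f_n$ from (8), and let $f_n'$ represent $F$ along $\mathbf x'$. On $Gx'_n$ we have $|f_n-f'_n|\le\delta_n/\rho+o(1)$, and (7) gives the same bound for $|Pf_n(x'_n)-Pf'_n(x'_n)|$. Also $|Pf_n(x_n)-Pf_n(x'_n)|\le L\delta_n/\rho$. Therefore

$$|m_{\mathbf x}(F)-m_{\mathbf x'}(F)|\le\beta\limsup_n\delta_n. \tag{10}$$

*Step 3: averaging over grids.* For good $\Lambda\in\Omega_q$, let $m_\Lambda$ be the mean attached to $(x_n^\Lambda)$. For other $\Lambda$, let it be evaluation at $y_0$. If $\Lambda$ and $s\Lambda$ are both good, then Lemma 6, (9) and (10) give

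$$|m_{s\Lambda}(F)-m_\Lambda(F\circ s)|\le\beta\,\ell(s)\qquad\text{for }F\in\mathcal A,\ 0\le F\le1.$$

In particular, $\Lambda\mapsto m_\Lambda(F)$ is continuous on the good set, and hence Borel on $\Omega_q$. Put $\nu_q=\int m_\Lambda\,\lambda_q(d\Lambda)$. Invariance of $\lambda_q$ gives

$$|\nu_q(F\circ s)-\nu_q(F)|\le\beta\,\ell(s)+2\lambda_q(\text{not good}).$$

By Lemma 7, any weak-$*$ cluster point $\nu$ of $(\nu_q)$ is a mean with

$$|\nu(F\circ s)-\nu(F)|\le\beta\,\ell(s)\qquad\text{for }s\in S,\ F\in\mathcal A,\ 0\le F\le1. \tag{11}$$

*Step 4: passing to densities.* We adapt Day's convexity argument [Day57]. For a compactly supported probability density $\theta$ on $S$ and a bounded Borel function $F$ on $Y$, put $F_\theta(y)=\int F(gy)\,\theta(dg)$. Then $F_\theta\in\mathcal A$. We claim that for Borel $0\le F\le1$,

$$\nu\big((F\circ s)_\theta-F_\theta\big)\le\beta\sup_{g\in\operatorname{supp}\theta}\ell(g^{-1}sg). \tag{12}$$

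For $F\in\mathcal A$, this follows by applying (11) to $F\circ g$ and $g^{-1}sg$ and integrating over $g$. For general $F$, apply this case to $F_{\theta'}$, and let $\theta'$ run through an approximate identity. Both functions on the left then converge uniformly, because $\theta'*\theta\to\theta$ and $\theta'*\delta_s*\theta\to\delta_s*\theta$ in $L^1(S)$.

Suppose that $\beta$-slowness fails for some $E$ and $\varepsilon$. Consider the families $(w_s,F_s)_{s\in E}$ with $w_s\geq 0$, $\sum w_s=1$, and $0\le F_s\le w_s$ in $L^\infty(Y)$. They form a weak-$*$ compact convex set. For every probability density $p$, some such family has

$$\sum_s\big[p(F_s\circ s-F_s)-\beta w_s\ell(s)\big]\ge\varepsilon.$$

By the minimax theorem [Sio58], one family works for all $p$. That is,

$$\sum_s(F_s\circ s-F_s)\ge\beta\sum_sw_s\ell(s)+\varepsilon\qquad\text{almost everywhere.}$$

Each orbit map $S\to Y$ is a submersion, so after smoothing by $\theta$ this inequality holds everywhere. Applying $\nu$ then contradicts (12), provided $\theta$ is supported close enough to the identity. ∎

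*Proof of Theorem 1.* The upper bounds follow from Lemma 4(a) and (3).

For the lower bound on $c(H,G)$, we may take $H$ trivial by (5). Proposition 8 and Lemma 5, applied to $Y=\mathrm{Gr}(\lfloor d/2\rfloor,d)$, then give $2(L+1)\ge\sqrt{d-1}/4$.

For the lower bound on $\mathrm{Lip}(\gamma)$, fix $V_0\in Y$. Sending $gH$ to the law of $ghV_0$, with $h$ uniform in $H$, is an equivariant kernel $G/H\to Y$. By (6), the single measure $\gamma(\cdot|x_{\mathcal N})$ is $\mathrm{Lip}(\gamma)/\sqrt2$-slow. Lemma 5 applied to its pushforward gives the claim. ∎

**General subgroups** Subgroups such as the symplectic group preserve no subspace, so Lemma 5 does not apply to them directly. We handle these by showing that a bounded number of cosets nearly determines a frame.

We use the following consequence of the base size theorem of Burness, Guralnick and Saxl [BGS17, Theorem 1]: *if $M$ is a maximal closed subgroup of $SL_m(\mathbb C)$ whose identity component is irreducible on $\mathbb C^m$, then some six conjugates of $M$ have finite intersection.* (For $m=4$, the subgroups $Sp_4$ and $SO_4$ may instead be classed as subspace stabilisers in $SO_6$. Five orthogonal lines, respectively two generic quadratic forms, verify these cases directly.)

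**Lemma 9.** *Let $m\ge2$, and let $\mathfrak n\subsetneq\mathfrak{gl}_m(\mathbb R)$ be a Lie subalgebra that contains the scalars and is irreducible on $\mathbb R^m$. Then some six $GL_m(\mathbb R)$-conjugates of $\mathfrak n$ intersect exactly in the scalars. In particular, $\mathfrak n$ has codimension at least $(m^2-1)/6\ge m^2/8$.*

*Proof.* The required property of the conjugating matrices is Zariski open, and real matrices are Zariski dense. So we may work over $\mathbb C$.

Suppose $\mathfrak n_{\mathbb C}$ is irreducible. It is then the sum of the scalars and a proper irreducible semisimple subalgebra of $\mathfrak{sl}_m(\mathbb C)$. The corresponding connected algebraic group lies in a maximal closed subgroup, and the quoted theorem applies.

Otherwise $\mathfrak n_{\mathbb C}$ preserves a proper nonzero subspace $W$. Real irreducibility gives $\mathbb C^m=W\oplus\overline W$, so $\dim W=m/2$. In $\mathbb C^{m/2}\oplus\mathbb C^{m/2}$, take the two summands, the diagonal, and the graphs of two matrices that generate the full matrix algebra. These five subspaces are translates of $W$, and only scalars preserve them all. ∎

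*Proof of Theorem 2.* By (5), we may assume that $H$ is connected. Choose a basis adapted to a composition series of $\mathbb R^d$ under $H$. Then $H$ is block upper triangular, with irreducible diagonal blocks of sizes $d_i$. Let $m=\max d_i$ and $r=d-m$. Counting the entries below the blocks gives

$$N\ge\tfrac12\sum_id_i(d-d_i)\ge dr/2. \tag{13}$$

Consider an admissible map of finite cost $L\ge1$, and put $\beta=2(L+1)\le4L$. Choose a block such that the total sizes $a$ and $b$ of the blocks before and after it are both at most $d/2$. Then $a+b\ge r$, and $H$ preserves subspaces of dimensions $a$ and $d-b$. If $r>0$, one of these has $\kappa\ge r/4$. Proposition 8 and Lemma 5 therefore give

$$\sqrt r\le4\beta. \tag{14}$$

Fix a block of size $m$. Let $\mathfrak h_0\subseteq\mathfrak{gl}_m(\mathbb R)$ be the image of the Lie algebra $\mathfrak h$ of $H$ in this block, together with the scalars. There are three cases.

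*Case 1: $m\le d/2$.* By (13), $N\ge d^2/4$, so Lemma 4(a) and (3) give the upper bound. Also $N/d\le d\le2r$, so (14) gives $\sqrt{N/d}\le23L$.

*Case 2: $m>d/2$ and $\mathfrak h_0=\mathfrak{gl}_m(\mathbb R)$.* By Levi's theorem, $\mathfrak h$ contains a copy of $\mathfrak{sl}_m(\mathbb R)$ that maps isomorphically onto the one in the chosen block. Under this subalgebra, $\mathbb R^d$ splits as the standard module plus a module of dimension $r<m$, which must be trivial. So $H$ contains a conjugate of $SL_{d-r}(\mathbb R)$.

Lemma 4(b), (3) and (13) now give $c(H,G)\le5+2\sqrt{2r}\le5+4\sqrt{N/d}$. Conversely, $N\le d^2-m^2+1\le2dr+1$, so (14) gives $\sqrt{N/d}\le\sqrt{2r}+1\le24L$.

*Case 3: $m>d/2$ and $\mathfrak h_0\neq\mathfrak{gl}_m(\mathbb R)$.* Here $m\ge2$, and $\mathfrak h_0$ is not an ideal. Its normaliser $\mathfrak n$ therefore satisfies the hypotheses of Lemma 9. Let $Q$ be the real algebraic group of invertible block upper triangular matrices whose chosen block normalises $\mathfrak h_0$. It contains $H$ and the scalars. Lemma 9 gives $N\ge m^2/8\ge d^2/32$, so the upper bound follows from Lemma 4(a) and (3).

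For the lower bound, let $G$ act diagonally on

$$M=(G/Q)^6\times(\mathbb R^d)^{r+1}\times(\mathbb R^{d*})^{r}.$$

We claim that almost every point of $M$ has finite stabiliser. Write $\mathbb R^d=U\oplus U'$, where $U$ is the coordinate subspace of the chosen block and $U'$ is that of the remaining blocks. Consider the following point:

- the cosets are $g_iQ$, where $g_1,\dots,g_6\in GL(U)$ come from Lemma 9;
- the vectors are a basis of $U'$ and one nonzero vector of $U$;
- the covectors are a basis of the annihilator of $U$.

The two bases force the Lie algebra of its stabiliser into $\mathfrak{gl}(U)$. The cosets force it into the scalars on $U$, and the last vector forces it to vanish. Vanishing of this Lie algebra means injectivity of a linear map that depends rationally on the coset representatives, vectors and covectors. It therefore holds on an invariant open conull set $M_0$. Stabilisers are algebraic, so they are finite on $M_0$, which proves the claim.

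Orbits of real algebraic actions are locally closed [Zim84, Theorem 3.1.3], so there is a Borel set $T\subseteq M_0$ meeting each orbit once [Eff65]. For $y\in M_0$, the set $\{g:g^{-1}y\in T\}$ is finite and nonempty, and depends equivariantly on $y$. Draw $g$ uniformly from it and return $gV_0$, for a fixed $V_0\in\mathrm{Gr}(\lfloor d/2\rfloor,d)$. This is an equivariant kernel from $M_0$ to the Grassmannian, and it is measurable by the Lusin–Novikov theorem.

By Proposition 8, the absolutely continuous measures $p$ on $G/Q$ are $\beta$-slow. The measures $p^{\otimes6}\otimes\mathcal N^{\otimes(2r+1)}$ are concentrated on $M_0$. By (4), (6) and (14), they are slow with constant

$$6\beta+\sqrt{r+1/2}\;\le\;10\beta+1.$$

Pushing them forward and applying Lemma 5 gives $10\beta+1\ge\sqrt{d-1}/4$. Hence $\sqrt{N/d}\le\sqrt d\le165L$.

In all three cases $1+\sqrt{N/d}\le200L$, as required. ∎

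**Applications to other representations** Drawing $d$ points from a signal amounts to measuring its $d$-th tensor power. This makes sense in any unitary representation, and combines with the standard use of tensor powers to improve the integrability of matrix coefficients [CHH88]. We need two published results.

- If $d\ge3$ and a unitary representation of $S$ has no nonzero invariant vector, then the matrix coefficients of its $SO(d)$-finite vectors lie in $L^p(S)$ for all $p>2(d-1)$. This goes back to Howe; see [Oh02].
- A continuous positive definite function in $L^2(S)$ is a diagonal matrix coefficient of the regular representation. This is due to Godement; see [Dix77, Theorem 13.8.6].

*Proof of Theorem 3.* Let $d\ge3$, and call the representation $\pi$. Choose countably many elementary tensors of $SO(d)$-finite vectors that span a dense subspace of $\pi^{\otimes d}$. By the first result with $p=2d$ and Hölder's inequality, their diagonal coefficients are square integrable. By the second, each generates a subrepresentation that embeds in $L^2(S)$.

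Compose these embeddings with the corresponding orthogonal projections, and take a weighted direct sum. This gives a bounded injective intertwiner from $\pi^{\otimes d}$ to $L^2(S;\ell^2)$. Polar decomposition turns it into an isometric intertwiner $J$. Then

$$\gamma(dg|x)=\big\|(Jx^{\otimes d})(g)\big\|^2\,dg$$

is an equivariant kernel, and it is unchanged when $x$ is multiplied by a phase. Choosing that phase suitably and applying (4) gives

$$\mathrm{TV}\big(\gamma(\cdot|x),\gamma(\cdot|x')\big)^2\le2-2|\langle x,x'\rangle|^d\le d\,\|x-x'\|^2.$$

The bound on the cost follows from (3).

Now let $d=2$ and $t>0$. On the unit disc, the kernel

$$\big((1-|z|^2)(1-|w|^2)/|1-z\bar w|^2\big)^t$$

is invariant under the Möbius action of $S$. It is positive definite, since $(1-z\bar w)^{-t}$ has nonnegative Taylor coefficients. It therefore defines a representation $\pi_t$ with a cyclic unit vector $\xi$, where $\langle s\xi,\xi\rangle=(\cosh a)^{-2t}$ when $s$ has singular values $e^{\pm a}$. This coefficient vanishes at infinity, so $\pi_t$ has no nonzero invariant vector.

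We have $\|s\xi-\xi\|\le\sqrt t\,\ell(s)$. For an equivariant $\gamma$, the measure $\gamma(\cdot|\xi)$ is thus $\sqrt t\,\mathrm{Lip}(\gamma)$-slow. Pushing it to $\mathrm{Gr}(1,2)$ and applying Lemma 5 gives $\mathrm{Lip}(\gamma)\ge(8t)^{-1/2}$. So the unit sphere of $\bigoplus_{j\ge1}\pi_{1/j}$ admits no Lipschitz equivariant kernel into $S$. ∎
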